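\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\haus}{\mathcal{H}^1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\inte}{int}

\title[Singular continua that maximize the first eigenvalue]{Singular continua that maximize the first eigenvalue of an operator with measurable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zucco showed that planar continua of prescribed length which minimize suitable maxitive or spectral set functions have length at most $2\pi r$ in small balls of radius $r$. For a class of set functions that includes the spectral ones, we lower the constant to $1+5\pi/3=6.235\ldots$ on small interior balls with arbitrary center. This value is optimal, already for the first Dirichlet eigenvalue of isotropic uniformly elliptic operators with measurable coefficients, if no bound on the ellipticity ratio is prescribed. For balls centered on the continuum, the best constant lies between $6.2$ and $1+5\pi/3$.

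The lower bounds come from a realization theorem. Consider a finite tree of segments and circular arcs, attached to a half-line, whose length in every convex set is at most $q<1$ times the perimeter. For suitable coefficients and length, every maximizer of the first eigenvalue reproduces this tree, up to a prescribed error, at infinitely many scales. These maximizers have infinitely many branch points, and an interior point at which no blow-up is a cone.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{continuum} is a nonempty compact connected subset of the plane, and its \emph{length} is its Hausdorff measure $\haus$. Given a bounded connected open set $\Omega\subset\mathbb R^2$, a number $L>0$, and a function $F$ on the open subsets of $\Omega$, consider the problem
\begin{equation}\label{prob}
\min\{F(\Omega\setminus\Sigma):\ \Sigma\subset\overline\Omega\text{ continuum},\ \haus(\Sigma)=L\}.
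\end{equation}
Our main example is $F=1/\lambda_1$, where
\[
\lambda_1(A):=\min_{u\in H^1_0(A),\ u\ne0}\frac{\int_A\sigma|\nabla u|^2}{\int_A\rho u^2}
\]
and the \emph{coefficients} $\sigma,\rho$ are measurable scalar functions lying between two positive constants. In this case \eqref{prob} becomes
\begin{equation}\label{eig}
\max\{\lambda_1(\Omega\setminus\Sigma):\ \Sigma\subset\overline\Omega\text{ continuum},\ \haus(\Sigma)=L\}.
\end{equation}
This is the problem of stiffening a membrane by a rib of given length, studied by Tilli and Zucco \cite{tilzuc,tilzuc2}.

Zucco \cite{zuc} proved Ahlfors regularity for the minimizers of \eqref{prob} when $F$ is lower semicontinuous, strictly monotone and locally maxitive. His estimate reads
\begin{equation}\label{zucco}
r\le\haus(\Sigma\cap B_r(z))\le2\pi r\qquad\text{for $z\in\Sigma$ and small $r$}.
\end{equation}
He applied it to spectral functionals with measurable coefficients, including \eqref{eig}, and proposed it as a starting point for a blow-up analysis. Two questions arise. How much can $2\pi$ be lowered? Do the optimal sets have a simple local structure? A finite network of smooth curves with triple junctions, for instance, has density at most $3$. We show that $2\pi$ can be lowered, but by less than one percent, and that even the solutions of \eqref{eig} need not be finite networks.

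For the upper bound we use the following two assumptions. A \emph{convex body} is a compact convex set with nonempty interior.
\begin{itemize}
\item[(M)] If a continuum $\Gamma\subset\overline\Omega$ meets $\Omega$ and $0<\haus(\Gamma)<L$, then $F(\Omega\setminus\Gamma')<F(\Omega\setminus\Gamma)$ for some continuum $\Gamma'\subset\overline\Omega$ of length $L$.
\item[(L)] For each nonempty open $A\subset\Omega$ one has $F((A\setminus K)\cup\inte K)\le F(A)$ for all convex bodies $K$ with $\inte K\subset\Omega$ and small enough diameter.
\end{itemize}
Condition (M) is the form in which strict monotonicity is used in \cite{zuc}. Condition (L) is a version of local maxitivity with convex bodies in place of balls. Both hold for the spectral functionals of \cite{zuc}, and (L) holds for every monotone, maxitive and locally maxitive function (Section~\ref{sec.app}).

\begin{theorem}[Upper bound]\label{teo.up}
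Let $F$ satisfy {\rm(M)} and {\rm(L)}, and let $\Sigma$ be a minimizer of \eqref{prob}. There is $r_0>0$ such that
\begin{equation}\label{sharp}
\haus(\Sigma\cap\overline{B_r(z)})\le\Big(1+\frac{5\pi}3\Big)r
\end{equation}
whenever $r<r_0$ and $B_{2r}(z)\subset\Omega$. If $\Omega$ is convex, this holds for all $r<r_0$ and $z\in\mathbb R^2$.
\end{theorem}

The proof uses only that the length of $\Sigma$ in a small convex body is at most the perimeter of the body. Our main result is a converse for the first eigenvalue: finite configurations that satisfy this inequality strictly do occur, approximately, in the solutions of \eqref{eig}.

\begin{definition}[Pattern]\label{def.pat}
A \emph{pattern} is a connected set $P$ formed by the half-line $[1,\infty)\times\{0\}$ and by finitely many closed segments and circular arcs in $\overline{B_1(0)}$, all meeting only at endpoints and at nonzero angles, such that for some $q<1$
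\begin{equation}\label{strict}
\haus(P\cap K)\le q\Per(K)\qquad\text{for every convex body $K$}.
\end{equation}
A set $E$ is \emph{$\delta$-close} to $P$ if $|\int_E\varphi\,d\haus-\int_P\varphi\,d\haus|\le\delta$ for every $1$-Lipschitz function $\varphi$ supported in $B_2(0)$.
\end{definition}

A \emph{branch point} of $\Sigma$ is a common endpoint of three otherwise disjoint arcs of $\Sigma$. A \emph{blow-up} at $z_*$ is a local Hausdorff limit of $(\Sigma-z_*)/s$ along a sequence $s\to0$.

\begin{theorem}[Realization]\label{teo.real}
Let $\Omega\subset\mathbb R^2$ be bounded, connected and open. Let $z_*\in\Omega$, let $P$ be a pattern, and let $\delta>0$. There exist coefficients $\sigma,\rho$, a length $L>0$, points $z_j\to z_*$ and radii $s_j\to0$ such that \eqref{eig} has a maximizer and every maximizer $\Sigma$ has the following properties:
\begin{itemize}
\item[(i)] $(\Sigma-z_j)/s_j$ is $\delta$-close to $P$ for every $j$;
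\item[(ii)] $\Sigma$ has infinitely many branch points, accumulating at $z_*$;
\item[(iii)] no blow-up of $\Sigma$ at $z_*$ is a cone.
\end{itemize}
\end{theorem}

The two patterns in Figure~\ref{fig.pat} give the lower bounds.

\begin{corollary}[Sharpness]\label{cor.sharp}
For every $\Omega$ and every $c<1+5\pi/3$ there are $\sigma,\rho,L$ such that every maximizer of \eqref{eig} satisfies $\haus(\Sigma\cap B_r(z))>cr$ on a sequence of balls shrinking to a point of $\Omega$. Hence the constant in \eqref{sharp} is optimal.
\end{corollary}

\begin{corollary}[Centered balls]\label{cor.cen}
For $c=6.2$, the conclusion of Corollary~\ref{cor.sharp} holds with balls centered on $\Sigma$. Hence $2\pi$ cannot be replaced by $6.2$ in \eqref{zucco}.
\end{corollary}

We do not determine the exact constant for centered balls. The length $L$ and the bounds on $\sigma,\rho$ are produced by the construction, so the lower bounds make no claim about the Laplacian or about a prescribed ellipticity ratio.

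\begin{figure}
\centering
\begin{tikzpicture}[scale=1.1]
\draw[thick] (2.3,0)--(1,0) arc (0:354:1);
\begin{scope}[xshift=5cm]
\draw[thick] (2.3,0)--(0,0);
\draw[thick] (1,0) arc (0:297:1);
\fill (0,0) circle (0.03);
\end{scope}
\end{tikzpicture}
\caption{The patterns for Corollaries~\ref{cor.sharp} and~\ref{cor.cen}.}\label{fig.pat}
\end{figure}

Theorem~\ref{teo.real} contrasts with the length-penalized compliance problem for the Laplacian. There, Chambolle, Lamboley, Lemenant and Stepanov \cite{clls} proved that minimizers are finite unions of smooth curves meeting in threes at $120^\circ$. The closest earlier examples known to us concern distance functionals. Tilli \cite{til} realized simple $C^{1,1}$ curves as average distance minimizers. Basok, Cherkashin and Teplitskaya \cite{bct} realized unique finite Steiner trees as maximal distance minimizers, and found a minimizer with infinitely many corners. Steiner trees with infinitely many terminals can have infinitely many branch points, see \cite{pst,cpt}; the second paper also raises the question of the best constant in place of $2\pi$ for Steiner trees. In those problems the data specify the points that the set should approach. In \eqref{eig} the set has to be steered at all scales by one uniformly elliptic operator.

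To do this we draw an electrical circuit with the coefficient $\sigma$. We place copies of $P$ along a self-similar tree $T$. By max-flow min-cut duality, as in \cite{str}, condition \eqref{strict} gives disjoint highly conducting \emph{wires} such that $T$ is nearly the shortest continuum touching all of them. Touching a wire grounds it and raises the eigenvalue. The approximation of a continuous problem by a network is classical, see \cite{cdv,borpap}. The difficulty here is that the eigenfunction must have size $\sqrt r$ at scale $r$, for infinitely many $r$, and errors could accumulate from one scale to the next. We prevent this by leaving one conductivity free at each scale and optimizing it together with $\Sigma$ at a linear cost. As in mass optimization \cite{boubut}, the optimality condition then fixes the size of the gradient.

Section~\ref{sec.geo} contains the geometry and Section~\ref{sec.coef} the circuit. The theorems are proved in Section~\ref{sec.prob} and the corollaries in Section~\ref{sec.app}.

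\section{Continua and convex sets}\label{sec.geo}

We write $z=(x,y)$, $\pr z=x$, $B_r=B_r(0)$, and $|\cdot|$ for Lebesgue measure. We use the following standard facts, see \cite[Section~4.4]{ambtil} and \cite[Section~3]{DMT}. Any two points of a continuum $E$ of finite length are joined by a rectifiable simple arc in $E$, and $\haus(E\cap B_r(z))\ge r$ if $z\in E\not\subset B_r(z)$. A uniformly bounded sequence of continua has a subsequence $E_n$ converging in the Hausdorff distance to a continuum $E$ (Blaschke). In that case $\haus(E\cap U)\le\liminf\haus(E_n\cap U)$ for every open set $U$ (Go\l\k{a}b).

We write $E_n\Rightarrow E$ if moreover $\haus(E_n)\to\haus(E)<\infty$. By Go\l\k{a}b's theorem the length measures of $E_n$ then converge weakly to that of $E$.

The first lemma explains the constant.

\begin{lemma}\label{lem.ball}
Let $E\not\subset B_2$ be a continuum of finite length with $\haus(E\cap K)\le\Per(K)$ for all convex bodies $K\subset B_2$. Then $\haus(E\cap\overline{B_1})\le1+5\pi/3$.
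\end{lemma}
\begin{proof}
We may assume that $E$ meets $\overline{B_1}$. Put $s_0=2/\sqrt3-1$. There is a simple unit-speed arc $\gamma\colon[0,s_0]\to E$ with $|\gamma(0)|=1$ and $|\gamma(s)|>1$ for $s>0$. Let $h_s$ be the support function of the convex hull $K_s$ of $\overline{B_1}\cup\gamma([0,s])$. For each unit vector $\nu$ and a.e.\ $s$,
\[
\partial_sh_s(\nu)\le(\gamma'(s)\cdot\nu)_+\,\mathbf 1_{\{\gamma(s)\cdot\nu\ge1\}}.
\]
The directions with $\gamma(s)\cdot\nu\ge1$ form an arc of half-width at most $\arccos\frac1{1+s}$. Cauchy's formula $\Per(K_s)=\int h_s\,d\nu$ gives
\[
\Per(K_{s_0})\le2\pi+2\int_0^{s_0}\sqrt{1-(1+s)^{-2}}\,ds=\frac{5\pi}3+\frac2{\sqrt3}.
\]
It remains to note that $\haus(E\cap\overline{B_1})+s_0\le\Per(K_{s_0})$.
\end{proof}

Now fix a pattern $P$. It contains no closed curve, since such a curve is at least as long as the perimeter of its convex hull. We may assume $0.9\le q<1$, and we set
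\[
R:=\frac{10^6}{1-q},\qquad\eta:=\frac{1-q}{40},\qquad r_i:=9^{-i},\qquad\Pi:=(1,3)\times\mathbb R.
\]
Let $\widetilde P$ be the image of $P$ under the direct similarity that sends $B_1$ to $\widetilde B:=B_{1/1000}((2,1/20))$ and makes the half-line point downwards. Define the trees
\[
T_0:=([1,3]\times\{0\})\cup(\widetilde P\cap\{y\ge0\}),\qquad T:=([0,3]\times\{0\})\cup\bigcup_{i\ge0}r_iT_0.
\]
Then $2<\ell:=\haus(T_0)<2.06$ and $\haus(T)<3.1$.

The tree $T_0$ satisfies \eqref{strict} too. This is clear if $K$ misses the $x$-axis. The horizontal segment and the vertical stem contribute at most the width plus the height of $K$, hence at most $\Per(K)/\sqrt2$. If $K$ meets both the axis and the closure of $\widetilde B$, then $\Per(K)\ge1/20$, and the rest of $T_0$ contributes at most $2\pi/1000\le0.13\Per(K)$.

The set $T_0$ cuts $(1,3)\times(-R+1,R-1)$ into two simply connected domains. Their completions in the inner metric are closed topological quadrilaterals $Q^+$ (above) and $Q^-$ (below). Each has two vertical sides, a horizontal side on $|y|=R-1$, and a \emph{base} running along $T_0$. Let $Q$ be their disjoint union and $\iota\colon Q\to\mathbb R^2$ the natural map. An interior point of an edge of $T_0$ has two preimages under $\iota$.

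\begin{lemma}[Flux]\label{lem.flux}
There are $\ell'\in(0,\ell)$ and a continuous function $\psi$ on $Q$, mapping $Q^+$ onto $[0,\ell']$ and $Q^-$ onto $[\ell',\ell]$, with the following properties. The two vertical sides of each quadrilateral are mapped to the two endpoints of its interval, and for every compact set $E$
\begin{equation}\label{flux}
|\psi(\iota^{-1}E)|\le\haus(E\cap T_0)+q\,\haus(E\cap\Pi\setminus T_0).
\end{equation}
\end{lemma}
\begin{proof}
Let $U\subset\overline\Pi$ be bounded, connected and relatively open, with piecewise smooth boundary. We claim that $\haus(T_0\cap U)\le q\haus(\partial U\cap\Pi)$. If $\overline U\subset\Pi$, apply \eqref{strict} for $T_0$ to the convex hull of $\overline U$. Otherwise let $w=|\pr U|$, so that $\haus(\partial U\cap\Pi)\ge2w$. The set $U$ can meet $T_0$ off the axis only if $w\ge0.999$, so $\haus(T_0\cap U)\le1.1w$. The claim follows.

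By Sard's theorem and the coarea formula, $|\int_{T_0}\varphi\,d\haus|\le q\int_\Pi|\nabla\varphi|$ for $\varphi\in C_c^\infty(\mathbb R^2)$. The Hahn--Banach theorem gives a field $X$ with $|X|\le q$ and
\[
\int_\Pi X\cdot\nabla\varphi=-\int_{T_0}\varphi\,d\haus\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^2).
\]
Thus $X$ is divergence free off $T_0$, has zero normal component on $\partial\Pi$, and has normal jump $1$ across the edges of $T_0$. Write $X=\pm\nabla^\perp\psi$ on $Q^\pm$, where $\nabla^\perp=(-\partial_y,\partial_x)$. Then $\psi$ is $q$-Lipschitz in the inner metric and constant on each vertical side.

Traverse the bases from left to right. At the two preimages of a.e.\ point of $T_0$, the tangential derivatives of $\psi$ add up to $1$. Each is at most $q$, so both are positive. After adding constants, $\psi$ maps the bases increasingly onto $[0,\ell']$ and $[\ell',\ell]$. Truncate $\psi$ on $Q^\pm$ to these intervals. Now $E\cap T_0$ contributes at most $\haus(E\cap T_0)$ to the left side of \eqref{flux}, and the vertical sides contribute nothing. On the remaining part $\psi$ is locally $q$-Lipschitz.
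\end{proof}

We measure the flux \emph{missed} by a compact set $E$ with the quantities
\[
m(E):=\ell-|\psi(\iota^{-1}E)|,\qquad m_i(E):=r_i\,m(E/r_i),\qquad M(E):=\sum_{i\ge0}m_i(E).
\]
The level sets of $\psi$ can be replaced by finitely many wires.

\begin{lemma}[Wires]\label{lem.wires}
For each $n\ge1$ there is a finite family $\mathcal W_n$ of disjoint closed polygons in $\Pi\cap\{|y|\le R-1\}$, with weights $f(W)>0$ of sum $\ell$, such that:
\begin{itemize}
\item[(i)] the interior of each $W$ is a connected Lipschitz domain containing an arc of $T_0$, and $W$ meets $\{|y|=R-1\}$ in one nondegenerate segment;
\item[(ii)] if $m^n(E):=\sum\{f(W):W\in\mathcal W_n,\ \dist(W,E)\ge1/n\}$, then $\liminf m^n(E_n)\ge m(E)$ whenever $E_n\to E$ in the Hausdorff distance.
\end{itemize}
\end{lemma}
\begin{proof}
Divide each of $(0,\ell')$ and $(\ell',\ell)$ into $n$ equal open intervals $I$. A level set $\{\psi=s\}$ with $s\in I$ separates the vertical sides of its quadrilateral. It therefore contains a continuum joining the other two sides. Hence the open set $\psi^{-1}(I)$ contains a simple polygonal arc from the base to the horizontal side, meeting $\partial Q$ only at its ends. We may choose the initial points to have distinct images under $\iota$, so that the arcs are disjoint in the plane. Let $W$ be a thin polygonal neighborhood of the arc in $\{|y|\le R-1\}$, lying within distance $1/n$ of it, and put $f(W)=|I|$. This gives (i).

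If $s\notin\psi(\iota^{-1}E)$, then $\iota(\{|\psi-s|\le\tau\})$ has positive distance from $E$ for some $\tau>0$, by compactness. So for a.e.\ such $s$, the wire whose interval contains $s$ is counted in $m^n(E_n)$ for all large $n$. Fatou's lemma gives (ii).
\end{proof}

The last lemma says that $T$ is the only minimizer of length plus missed flux. This remains true if $T$ is entered along a slightly tilted segment. Put $p=(3,0)$ and $T_a:=T\cup[p,a]$.

\begin{lemma}[Rigidity]\label{lem.rig}
Let $E\subset\overline{B_{10}}$ be a continuum of finite length. Assume that either $a=p$ and $E$ meets $\{|y|\le2x\}$, or $a=(\xi,h)\in E$ with $4\le\xi\le6$ and $|h|\le\eta$. Then
\[
\mathcal D:=\haus(E)+6M(E)-\haus(T_a)\ge0,
\]
with equality only if $E=T_a$. Moreover,
\begin{equation}\label{far}
\mathcal D\ge\frac{1-q}{200}|z|\qquad\text{for every $z=(x,y)\in E$ with $x\le|z|/100$}.
\end{equation}
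\end{lemma}
\begin{proof}
Write $m_i=m_i(E)$, $M=M(E)$ and $N:=\bigcup_{i\ge1}[3r_i,9r_i]$. Note that $\haus(T)=|N|+\sum_{i\ge0}\ell r_i$ and that $|N\cap[0,s]|\le3s/4$ for all $s>0$.

1. \emph{The basic inequality.} Let $E'$ be a Borel set with $E\cap\{x<3\}\subset E'\subset E$, and put $\mathcal D':=\haus(E')+6M-\haus(T)$. We claim that for every Borel set $G\subset E'\setminus T$
\begin{equation}\label{basic}
\mathcal D'\ge M+(1-q)\big(\haus(G)-|N\cap\pr G|\big).
\end{equation}
By \eqref{flux},
\[
\haus(E\cap r_i\Pi)\ge\ell r_i-m_i+(1-q)\haus(G\cap r_i\Pi).
\]
If the interval $\pr E$ does not contain $[3r_i,9r_i]$, then $E$ misses $r_i\Pi$ or $r_{i-1}\Pi$. In this case $m_i=\ell r_i$ or $m_{i-1}=\ell r_{i-1}$, so $6r_i\le3m_i+m_{i-1}$. Thus $|N\setminus\pr E|\le4M$, and
\[
\haus(E\cap\pr^{-1}N)\ge|N|-4M+\big[\haus(G\cap\pr^{-1}N)-|N\cap\pr G|\big].
\]
The bracket is nonnegative. Adding these inequalities and the length of $G$ outside $\{0<x<3\}$ proves \eqref{basic}.

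2. \emph{A choice of $E'$ with $\mathcal D\ge\mathcal D'/2$.} If $a=p$, take $E'=E$. Suppose $a\ne p$. If $E\subset\{x>3\}$, then $6M>13>\haus(T_a)$ and the lemma is trivial. Otherwise choose a simple arc in $E$ from $a$ to a leftmost point of $E$. Let $\gamma$ be its part up to its first point $b=(3,h')$ on $\{x=3\}$, and take $E'=E\setminus\gamma$. Projecting onto the direction of $a-p$ gives
\[
\haus(\gamma)\ge|a-b|\ge|a-p|-\eta|h'|.
\]
It suffices to show $\mathcal D'\ge(1-q)|h'|/20=2\eta|h'|$. Recall that $|h'|\le10$. If $E\subset\{x>2\}$, this follows from $\mathcal D'\ge M\ge\ell/8$. If not, let $G$ be the part of the arc after $b$ that lies in $B_{|h'|/20}(b)$. It has length at least $|h'|/20$ and misses both $T$ and $\pr^{-1}N$, so \eqref{basic} applies.

3. \emph{Proof of \eqref{far}.} Let $z\neq0$. On $B_{|z|/10}(z)$ the first coordinate is at most $0.11|z|<3$ and the norm is at least $0.9|z|$. This ball therefore misses the cone $\{|y|\le2x\}$, which contains $T$ and a point of $E$. With $G=E\cap B_{|z|/10}(z)$, inequality \eqref{basic} gives
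\[
\mathcal D'\ge(1-q)(0.1-\tfrac34\cdot0.11)|z|\ge(1-q)|z|/100.
\]

4. \emph{Equality.} If $\mathcal D=0$, then $\mathcal D'=M=0$. If $a\ne p$, then also $b=p$ and $\gamma=[a,p]$. By \eqref{basic}, the relatively open subset $E\cap r_i\Pi\setminus T$ of $E$ has zero length, so it is empty. Since $m_i=0$ and $E$ is closed, \eqref{flux} gives $E\cap r_i\Pi=T\cap r_i\Pi$. For each $i\ge1$, the continuum $E$ must then contain an arc from $(3r_i,0)$ to $(9r_i,0)$ in $[3r_i,9r_i]\times\mathbb R$. These arcs are segments, because $\haus(E')=\haus(T)$. So $E$ contains $T_a$ and has the same length, whence $E=T_a$.
\end{proof}

\section{The coefficients}\label{sec.coef}

Assume $B_{2R}\subset\Omega$. Fix $n\ge1$ and let $\eps>0$ be small. In this section $C$ denotes constants depending only on $\Omega$, $P$, $q$ and $\mathcal W_n$. The symbol $o(\cdot)$ refers to $\eps\to0$, \emph{uniformly in the generation and in the continua involved}.

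Consider the rectangles
\[
D:=[-R-1,8]\times[-R-1,R+1],\qquad D':=(-R,7)\times(-R,R).
\]
We divide the frame $D\setminus D'$ into three closed parts (Figure~\ref{fig.cir}):
\begin{itemize}
\item the \emph{bar} $Z:=[7,8]\times[-R+1,R-1]$;
\item the \emph{regulator} $Y:=[7,8]\times\{R-1\le|y|\le R\}$, made of two unit squares;
\item the \emph{hub} $S$, which is the remaining C-shaped polygon.
\end{itemize}
The bar, the hub and the wires $W\in\mathcal W_n$ are called \emph{conductors}.

A \emph{resistor} is a rectangle of constant conductivity that joins two conductors along two opposite sides. Its \emph{conductance} $g$ is its conductivity times its width divided by its length. If a function has means $u_1,u_2$ on these two sides, its energy in the resistor is at least $g(u_1-u_2)^2$, with equality for the affine interpolation of the two values. We join each wire $W$ to $S$ by the rectangle of height $1$ on its end segment, with conductance $6f(W)$. We join $S$ to $S/9$ by the \emph{link} $[-R,-(R+1)/9]\times[-1,1]$, a resistor of conductance $30$. Let $O$ be the union of $S$, $Y$ and these resistors. Every $z=(x,y)\in O$ satisfies
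\begin{equation}\label{outer}
|z|\ge R/9,\qquad x\le8,\qquad\dist\big(z,\overline{B_{10}}\cup\{|y|\le x\}\big)\ge1.
\end{equation}

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.45]
\fill[gray!50] (-6,-4.5) rectangle (8,4.5);
\fill[white] (-5.5,-4) rectangle (7.5,4);
\fill (7.5,3.4) rectangle (8,4);
\fill (7.5,-3.4) rectangle (8,-4);
\foreach \x in {2,2.7,3.4,4.1}{
\draw[gray,thick] (\x,0)--(\x,3.4);
\draw[line width=2pt] (\x,3.4)--(\x,4);
\draw[gray,thick] (\x+0.35,0)--(\x+0.35,-3.4);
\draw[line width=2pt] (\x+0.35,-3.4)--(\x+0.35,-4);}
\draw[gray!50,line width=3pt] (-2,-1.3) rectangle (1.2,1.3);
\draw[line width=2pt] (-5.5,0)--(-2.1,0);
\draw[dashed] (0,0)--(10,0);
\node at (-6.7,2) {$S$};\node at (8.7,1.7) {$Z$};\node at (8.7,3.7) {$Y$};
\node at (5.5,1.8) {wires};\node at (-3.8,0.6) {link};\node at (-0.4,2.1) {$D/9$};
\end{tikzpicture}
\caption{One generation of the circuit, schematically. Conductors are gray; resistors and the regulator are black. The dashed line is the positive $x$-axis.}\label{fig.cir}
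\end{figure}

\emph{Generation $i\ge0$} is this configuration dilated by $r_i$, with the same conductances. Its parts are denoted by $D_i,D_i',S_i$, and so on. In generation $0$ we omit the bar and the regulator, and we add one more conductor, the \emph{anchor} $A_*:=[0.9,0.95]\times[-1,1]$. It touches no other piece.

Let $\sigma_0$ be $1/\eps$ on the conductors, $1$ on the regulators, the constants just specified on the resistors, and $\eps$ on the rest of $\Omega$, which we call the \emph{insulator}. For a sequence $t=(t_i)_{i\ge1}$ in $[0,1/\eps]$ put
\[
\sigma_t:=\sigma_0+\sum_{i\ge1}t_i\mathbf 1_{Y_i},\qquad
\rho:=\begin{cases}1/|S_0|&\text{on }S_0\cup A_*,\\ \eps^2&\text{elsewhere.}\end{cases}
\]
These functions lie between positive constants. Let $\lambda(\Sigma,t)$ be the corresponding first eigenvalue of $\Omega\setminus\Sigma$, and define
\begin{equation}\label{defJ}
J(\Sigma):=\max_t\Big\{\lambda(\Sigma,t)-2\sum_{i\ge1}t_ir_i\Big\},\qquad e_i(v):=\int_{Y_i}|\nabla v|^2.
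\end{equation}
The eigenvalue is an infimum over $C_c^\infty(\Omega\setminus\Sigma)$. It is therefore jointly upper semicontinuous for Hausdorff convergence of $\Sigma$ and coordinatewise convergence of $t$. In particular the maximum in \eqref{defJ} exists.

Our test functions are built as follows. Assign positive constants to finitely many hubs and wires, and $0$ to all other conductors. Interpolate affinely on the resistors and regulators. Extend the result to a nonnegative Lipschitz function, supported in a thin neighborhood of the pieces on which it is not identically zero. We call this a \emph{circuit function}.

Let $\phi_i$ be a circuit function with value $1$ on $S_i$ and $0$ on the other conductors. By \eqref{outer}, we may assume that $\phi_0$ vanishes on $\overline{B_{10}}$. We may also assume that the $\phi_i$ with $i\ge1$ are dilates of one another, are supported in $D_{i-1}$, and vanish on $\{|y|\le x\}$.

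If $\Sigma\subset\overline{B_{10}}$, testing with $\phi_0$ gives $\lambda(\Sigma,t)\le C$ for all $t$. Consequently, if $v\in H^1_0(\Omega\setminus\Sigma)$ and $e_i(v)\le2r_i$ for all $i\geq1$, then
\begin{equation}\label{test}
J(\Sigma)\le\int\sigma_0|\nabla v|^2+C\Big(1-\int\rho v^2\Big)_+.
\end{equation}

\begin{definition}[Tame continuum]
A continuum is \emph{tame} if it lies in the triangle $\Delta:=\{|y|\le x\le4\}$, contains the origin, and meets $\{x\ge1\}$.
\end{definition}

For a tame continuum the regulators fix the potential of every hub.

\begin{lemma}[Potentials]\label{lem.pot}
For small $\eps$ the following holds. Let $\Gamma$ be tame, let $t$ attain $J(\Gamma)$, and let $u\ge0$ be a corresponding first eigenfunction with $\int\rho u^2=1$. Let $U_i$ be the mean of $u$ on $S_i$. Then $U_i=(1+o(1))\sqrt{r_i}$ for $i\ge0$, and for $i\ge1$
\begin{equation}\label{apriori}
\int_{D_i}\sigma_t|\nabla u|^2\le Cr_i,\qquad\sup_{D_i'}u\le C\sqrt{r_i},\qquad e_i(u)=2r_i.
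\end{equation}
In particular $J(\Gamma)=\int\sigma_0|\nabla u|^2$.
\end{lemma}
\begin{proof}
Write $\lambda=\lambda(\Gamma,t)\le C$ and $e_i=e_i(u)$. We use the following consequence of the Poincar\'e and trace inequalities.
\begin{itemize}
\item[$(*)$] If the energy of $u$ on a conductor of generation $i$ is at most $Cr_i$, then $u(r_i\,\cdot)/\sqrt{r_i}$ is $o(1)$-close to a constant on the rescaled conductor, both in $H^1$ and in the mean on each side. On a bar or on the anchor the constant may be taken to be $0$, since $\Gamma$ meets every vertical section. The same is true on a wire if $\Gamma\supset r_iT_0$.
\end{itemize}

1. \emph{Optimality in $t$.} The total energy is $\lambda\le C$, so $\eps^2\int_\Omega u^2\le C\eps$. By $(*)$, the anchor also carries mass $o(1)$, and hence $|U_0|=1+o(1)$. This argument applies to every normalized first eigenfunction, of any sign. None of them has mean zero on $S_0$, so $\lambda$ is simple. It is then differentiable in $t_i$, with derivative $e_i$. Therefore
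\begin{equation}\label{kkt}
t_i<1/\eps\ \Longrightarrow\ e_i\le2r_i,\qquad\qquad t_i>0\ \Longrightarrow\ e_i\ge2r_i.
\end{equation}

2. \emph{Upper bounds.} Suppose that $i\ge1$, that $\int_{D_i}\sigma_t|\nabla u|^2\le K_1r_i$, and that $\eps K_1\le1$. Then $e_i\le2r_i$, by \eqref{kkt} if $t_i<1/\eps$ and by the energy bound otherwise. Hence $\int_{D_i\setminus D_i'}|\nabla u|^2\le3r_i$.

The frame $D_i\setminus D_i'$ is foliated by boundaries of rectangles, each of which meets $\Gamma$. By Fubini's theorem and the Cauchy--Schwarz inequality, $u\le K_0\sqrt{r_i}$ on one of these curves, where $K_0$ depends only on $R$. Inside this curve and off $\Gamma$, the bounded function $u$ solves $-\mathrm{div}(\sigma_t\nabla u)=\lambda\eps^2u$, and $\sigma_t\ge\eps$. The maximum principle \cite[Theorems~8.15 and~8.16]{giltru} gives there
\[
\sup u\le K_0\sqrt{r_i}+C\eps^{-1}\lambda\eps^2\sup u.
\]
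Thus $u\le2K_0\sqrt{r_i}$ on $D_i'$ for small $\eps$.

Let $\chi$ be a cutoff, dilated from a fixed one, that equals $1$ on $D_{i+1}$ and is supported in a thin neighborhood of it. Its gradient is nonzero only on the insulator and on the link. Testing the equation with $\chi^2u$ gives
\[
\int_{D_{i+1}}\sigma_t|\nabla u|^2\le4\int\sigma_tu^2|\nabla\chi|^2+2\lambda\eps^2\int\chi^2u^2\le CK_0^2r_{i+1}.
\]
The last constant does not depend on $K_1$. Choose $K_1$ larger than this constant and than the bound for $9\lambda$. By induction, the two inequalities in \eqref{apriori} and the bound $e_i\le2r_i$ hold for all $i\ge1$. In particular $(*)$ applies to all conductors.

3. \emph{The regulators.} We show that
\begin{equation}\label{reg}
e_i=2U_i^2+o(r_i).
\end{equation}
Rescale lengths by $r_i$ and $u$ by $\sqrt{r_i}$, and consider one square of the regulator. By $(*)$ and reflection, there is $b$ with $\|b\|_{H^1}=o(1)$ such that $\zeta:=u-U_i\phi_i-b$ vanishes on the horizontal sides of the square. On the square $\int\nabla\phi_i\cdot\nabla\zeta=0$, so
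\[
\int|\nabla(u-b)|^2=U_i^2+\int|\nabla\zeta|^2,\qquad\int|\nabla\zeta|^2=\int\nabla(u-b)\cdot\nabla\zeta.
\]
In particular $\zeta$ is bounded in $H^1$. Extend it across the vertical sides into the insulator, by reflection and a cutoff, and test the equation with this extension. By Steps 1 and 2, the insulator and the right-hand side contribute $O(\sqrt\eps)$. Hence $(1+t_i)\int\nabla u\cdot\nabla\zeta=o(1)$ on the square. It follows that $\int|\nabla\zeta|^2=o(1)$, which proves \eqref{reg}.

4. \emph{All regulators are active.} Put $c_i=U_i/\sqrt{r_i}$. By \eqref{reg} and \eqref{kkt}, we always have $c_i\le1+o(1)$, and $c_i=1+o(1)$ if $t_i>0$. If $t_i=0$, test the equation with $\phi_i$. The insulator contributes $o(\sqrt{r_i})$. Since $u\ge0$ and $\int\sigma_t\nabla u\cdot\nabla\phi_i\ge0$, property $(*)$ yields
\[
30\,U_{i-1}\le(30+30+6\ell+2)U_i+o(\sqrt{r_i})\le75\,U_i+o(\sqrt{r_i}).
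\]
Thus $c_i\ge1.2\,c_{i-1}-o(1)$, which is impossible for small $\eps$ if $c_{i-1}\ge0.9$. Since $c_0=1+o(1)$, induction gives $t_i>0$, $e_i=2r_i$ and $c_i=1+o(1)$ for all $i\ge1$.
\end{proof}

We can now estimate the loss caused by missing wires. The term $270r_k$ below bounds what can be gained by touching the circuit from generation $k$ onwards.

\begin{proposition}[Comparison]\label{prop.comp}
For small $\eps$ the following holds. Let $0\le j<k\le j+n$. Let $\Gamma\supset r_jT$ be tame, and let $\Sigma\subset\overline{B_{10}}$ be a continuum with
\begin{equation}\label{away}
\dist(\Sigma,O_i)\ge r_i/n\qquad\text{for }j\le i<k.
\end{equation}
If $j\ge1$, assume also that $\Sigma$ and $\Gamma$ coincide in $\{x\ge6r_j\}$ and that $\Sigma\cap\{x\le6r_j\}\subset\overline{B_{10r_j}}$. Then
\[
J(\Sigma)\le J(\Gamma)-6\sum_{i=j}^{k-1}r_i\,m^n(\Sigma/r_i)+270\,r_k+\frac{r_j}n.
\]
\end{proposition}
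\begin{proof}
Let $u$ be given by Lemma~\ref{lem.pot} for $\Gamma$. Let $w$ be a circuit function that, for $j\le i<k$, equals $\sqrt{r_i}$ on $S_i$ and on the wires of generation $i$ at distance at least $r_i/n$ from $\Sigma$. On all other conductors $w=0$. We use $w$ only on $\overline{D_j'}$ if $j\ge1$, and on all of $\Omega$ if $j=0$. By \eqref{away}, we may take it to vanish near $\Sigma$ there. After rescaling only finitely many functions $w$ are needed, so $w(r_j\,\cdot)/\sqrt{r_j}$ has Lipschitz norm at most $C$.

By Lemma~\ref{lem.pot} and $(*)$, the $\sigma_0$-energies in generation $i$, for $j\le i<k$, are as follows:
\[
\begin{array}{lll}
&\text{energy of }w&\text{energy of }u\\[2pt]
\text{resistors of the wires}&6(\ell-m^n(\Sigma/r_i))r_i\quad&\ge(6\ell-o(1))r_i\\[2pt]
\text{link, }i<k-1&\frac{40}3r_i&\ge(\frac{40}3-o(1))r_i\\[2pt]
\text{link, }i=k-1&270\,r_k&\ge0\\[2pt]
\text{regulator, }i>j&2r_i&=2r_i.
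\end{array}
\]
The function $w$ has no energy on the conductors or on later generations, and it has energy $o(r_j)$ on the insulator. If $j=0$, then $\int\rho w^2\ge1$, and \eqref{test} with $v=w$ proves the claim.

Let $j\ge1$. By $(*)$, the function $u-\sqrt{r_j}$ extends from $S_j$ to a function $b$, supported within distance $r_j/(2n)$ of $S_j$, with $\|\nabla b\|_2+\|b\|_2/r_j=o(\sqrt{r_j})$. Let $\chi$ be $0$ for $x\le6r_j$, $1$ for $x\ge7r_j$, and affine in between. Define
\[
v:=\chi u+(1-\chi)(w+b)\quad\text{in }D_j',\qquad v:=u\quad\text{elsewhere}.
\]
The traces agree on $\partial D_j'$ and $v$ vanishes quasi-everywhere on $\Sigma$, so $v\in H^1_0(\Omega\setminus\Sigma)$. Also $e_i(v)\le2r_i$ for every $i$, and $\int\rho v^2\ge1-o(r_j)$ by \eqref{apriori}.

Inside $D_j'$ we have $v=w$ on the conductors and regulators, and $v=w+b$ on the resistors. On the insulator in $D_j'$, the bound on $\sup u$ gives $\|\nabla v-\chi\nabla u\|_2\le C\sqrt{r_j}$. The energy bound then gives
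\[
\eps\int|\nabla v|^2\le\eps\int|\nabla u|^2+C\sqrt\eps\,r_j
\]
on that set. The claim follows from the table and \eqref{test}.
\end{proof}

\section{The optimization problems}\label{sec.prob}

The upper bound uses the competitor of \cite{mipast,zuc}, with a convex body in place of a ball.

\begin{proof}[Proof of Theorem~\ref{teo.up}]
Let $K$ be a convex body of small diameter that meets $\Sigma$ and has $\inte K\subset\Omega$. Then $\Gamma=(\Sigma\setminus K)\cup\partial K$ is a continuum in $\overline\Omega$ that meets $\Omega$. By (L), $F(\Omega\setminus\Gamma)\le F(\Omega\setminus\Sigma)$. By (M) and minimality, $\haus(\Gamma)\ge L$. This means that $\haus(\Sigma\cap K)\le\Per(K)$.

If $\Omega$ is convex, this inequality extends to all small convex bodies. Indeed, $K\cap\overline\Omega$ is either contained in a segment or is a convex body with perimeter at most $\Per(K)$. In both cases of the theorem, Lemma~\ref{lem.ball} applies to $(\Sigma-z)/r$ for small $r$.
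\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.real}]
Problem \eqref{eig} is invariant under similarities, up to a rescaling of $L$. We may thus assume that $z_*=0$, that $B_{2R}\subset\Omega$, and that the set to be reproduced is oriented like $\widetilde P$. For each $n$ we fix $\eps=\eps_n$ small enough for Section~\ref{sec.coef} and for Step~1 below.

1. \emph{A penalized problem.} By upper semicontinuity and the theorems of Blaschke and Go\l\k{a}b, the quantity
\[
\lambda(\Sigma,t)-2\sum_it_ir_i-\haus(\Sigma)
\]
attains its maximum over all $t$ and all continua $\Sigma\subset\overline\Omega$ of length at most $5$. Let $(\Sigma^*,t^*)$ be a maximizer, and set
\[
\sigma:=\sigma_{t^*},\qquad L:=\haus(\Sigma^*).
\]
Then $\Sigma^*$ solves \eqref{eig}. Moreover, every solution of \eqref{eig} maximizes $J-\haus$ among continua of length at most $5$. Call the maximizers of this last problem \emph{$n$-optimal}. It suffices to prove (i)--(iii) for all $n$-optimal sets when $n$ is large; this will also give $L>0$.

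The tree $T$ is tame. The resistors of its wires in generation $0$ give $J(T)\ge6\ell-o(1)\geq11$, so an $n$-optimal $\Sigma$ has $J(\Sigma)\ge7$. If $\dist(\Sigma,A_*)\ge1/10$, a cutoff equal to $1$ on the anchor would give $J(\Sigma)\le C\eps<7$. Hence $\Sigma$ meets $\{|y|\le2x\}\cap B_2$, and $\Sigma\subset B_7$.

2. \emph{Good scales.} Every $n$-optimal set is called \emph{$0$-good}, and we put $\Sigma^0=\Sigma$ and $a=p$. For $j\ge1$, an $n$-optimal set $\Sigma$ is \emph{$j$-good} if it has length at most $4$, meets $\{x\ge1\}$, and there is $a=(\xi,h)$ with $4\le\xi\le6$ and $|h|\le\eta$ such that
\begin{gather*}
\Sigma\cap\{x=\xi r_j\}=\{r_ja\},\qquad\Sigma\cap\{x\ge\xi r_j\}\subset\Delta,\\
\Sigma^j:=(\Sigma/r_j)\cap\{x\le\xi\}\subset\overline{B_{10}}.
\end{gather*}
The two closed parts into which the line cuts $\Sigma$ share a single point, so both are continua.

\smallskip
\noindent\textbf{Claim.} \emph{Let $n\to\infty$ along any sequence, and let $\Sigma_n$ be $n$-optimal and $j_n$-good, with point $a_n$. Then along a subsequence $a_n\to a$ and $E_n:=\Sigma_n^{j_n}\Rightarrow T_a$.}
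\smallskip

Write $j=j_n$, and assume $a_n\to a$ and $E_n\to E$. Let $\Gamma_n$ be obtained from $\Sigma_n$ by replacing $r_jE_n$ with $r_jT_{a_n}$. It is tame and has length less than $5$. By optimality,
\[
r_j\big(\haus(E_n)-\haus(T_{a_n})\big)\le J(\Sigma_n)-J(\Gamma_n).
\]
Suppose that $E$ misses $O_0,\dots,O_{k-1}$; by \eqref{outer} this is true for $k=1$. The part of $\Sigma_n/r_j$ outside $E_n$ has distance at least $1$ from all the sets $O_i$ and from all wires. So for large $n$, Proposition~\ref{prop.comp} applies with the indices $j$ and $j+k$. With Lemma~\ref{lem.wires} it gives
\[
\limsup_n\haus(E_n)+6\sum_{i<k}m_i(E)\le\haus(T_a)+270\,r_k.
\]
In particular $E$ has finite length, and it satisfies the assumptions of Lemma~\ref{lem.rig}. Since $6\sum_{i\ge k}m_i(E)\le15r_k$, we obtain
\begin{equation}\label{key}
\mathcal D+\Big(\limsup_n\haus(E_n)-\haus(E)\Big)\le285\,r_k.
\end{equation}
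Both terms on the left are nonnegative.

If $E$ contained a point $z\in O_k$, then \eqref{outer} would give $|z|\ge Rr_k/9$ and $x\le8r_k\le|z|/100$. By \eqref{far} we would have $\mathcal D\ge10^6r_k/1800$, contradicting \eqref{key}. By induction, $E$ misses every $O_k$, and \eqref{key} holds for all $k$. Both terms on its left therefore vanish, and Lemma~\ref{lem.rig} proves the Claim.

3. \emph{All scales are good.} Along the subsequence of the Claim, $\Sigma_n$ is $(j_n+1)$-good for large $n$. Indeed, the length of $E_n$ in the strip $\{4/9\le x\le6/9\}$ tends to $2/9$, and every vertical line in this strip meets $E_n$. By the coarea inequality one of these lines meets $E_n$ exactly once, at a height that tends to $0$. The two required inclusions follow from Hausdorff convergence to $T_a$ and from $j_n$-goodness. The conditions $\haus(\Sigma_n)\le4$ and $\Sigma_n\cap\{x\ge1\}\ne\emptyset$ follow from the Claim if $j_n=0$, and are inherited otherwise.

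Arguing by contradiction, we find $n_0$ such that, for $n\ge n_0$ and every $j$, each $j$-good $n$-optimal set is $(j+1)$-good. So for $n\ge n_0$ every $n$-optimal set is $j$-good for all $j$. The Claim now applies to arbitrary $n$-optimal sets $\Sigma_n$ and arbitrary indices $j_n$.

4. \emph{Conclusion.} Let $E_n\Rightarrow T_a$ as in the Claim. Choose three points of $E_n$ tending to $(1,0)$, $(3,0)$ and $(2,1/40)$. Join the first two by an arc of $E_n$, and join the third to this arc. We obtain a point $d_n$ connected to the three points by three arcs, possibly degenerate, that are disjoint apart from $d_n$.

Along a subsequence, the arcs converge to subcontinua of the tree $T_a$. By Go\l\k{a}b's theorem and the convergence of the length measures, these limits overlap only in null sets. This forces $d_n\to(2,0)$, since otherwise two of the limits would share the path from $\lim d_n$ to $(2,0)$. In particular $d_n$ is a branch point for large $n$.

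A last argument by contradiction gives $n$ such that, for every $n$-optimal $\Sigma$ and every $j\geq0$:
\begin{itemize}
\item (i) holds with $z_j=r_j(2,1/20)$ and $s_j=r_j/1000$;
\item $\Sigma/r_j$ has a branch point in $B_{1/2}((2,0))$;
\item $\Sigma/r_j$ contains a point $c_j\in B_3$, close to $(2,1/40)$, such that $\dist(\frac34c_j,\Sigma/r_j)\ge1/100$.
\end{itemize}
The second property gives (ii). Every small scale is within a factor $9$ of some $r_j$. So by the third property, every blow-up at $0$ contains a point $c$ and does not contain $\frac34c$. This gives (iii).
\end{proof}

\section{Some applications}\label{sec.app}

\subsection{Maxitive and spectral set functions}
Suppose $F$ is monotone and maxitive, that is, $F(A_1\cup A_2)=\max\{F(A_1),F(A_2)\}$ for disjoint open sets. Suppose it is also locally maxitive as in \cite{zuc}: for nonempty open $A$ and all small balls $B$ centered in $\Omega$,
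\[
F((A\setminus\overline B)\cup(B\cap\Omega))=F(A\setminus\overline B).
\]
Taking $B\supset K$ gives $F(\inte K)\le F(A)$, and (L) follows by maxitivity.

Next let $F=f(\lambda_1,\dots,\lambda_k)$, with $f$ strictly decreasing in each variable. Here the $\lambda_i$ are the Dirichlet eigenvalues of $-\mathrm{div}(\sigma\nabla u)+Vu=\lambda\rho u$, where $\sigma$ may be a bounded uniformly elliptic symmetric matrix and $V\ge0$ is bounded. Condition (L) holds because
\[
\lambda_i((A\setminus K)\cup\inte K)\ge\min\{\lambda_i(A),\lambda_1(\inte K)\},
\]
and $\lambda_1(\inte K)\to\infty$ as the diameter of $K$ tends to $0$.

For (M), note that only finitely many components of $\Omega\setminus\Gamma$ attain $\lambda_1(\Omega\setminus\Gamma)$. Each has a boundary point in $\Gamma\cap\Omega$, so we can attach to $\Gamma$ a short segment inside each of them. This strictly raises $\lambda_1$, since first eigenfunctions of domains are positive and segments have positive capacity. We then add segments until the length is $L$. No eigenvalue decreases, so (M) holds. In particular Theorem~\ref{teo.up} applies to \eqref{eig}.

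\subsection{Two patterns}
To verify \eqref{strict}, it suffices to find a field $X$ on $\mathbb R^2$ with $|X|\le q$ whose divergence dominates the length measure of $P$. One then tests with $(1-\dist(\cdot,K)/s)_+$ and lets $s\to0$.

Let $q<1$ be close to $1$, and let $\beta=\arcsin\frac1{2q}$, which is close to $\pi/6$. In polar coordinates $(r,\vartheta)$, define for $r>1$
\[
X:=\begin{cases}q(\cos\beta,\pm\sin\beta)&\text{if }0<\pm\vartheta<\beta,\\ qz/|z|^2&\text{if }\beta<|\vartheta|\le\pi.\end{cases}
\]
In $\{r>1\}$ its divergence is the length measure of the half-line. Its radial component on the unit circle is $g(\vartheta)=q\cos((\beta-|\vartheta|)_+)$ for $|\vartheta|\le\pi$, which we extend periodically. In the unit disc we shall take $X=\nabla^\perp\Psi$. The divergence of $X$ on the unit circle then has density $g+\partial_\vartheta\Psi$.

\begin{proof}[Proof of Corollary~\ref{cor.sharp}]
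Let $P$ be the union of the half-line and the arc $\{r=1,\ 0\le\vartheta\le\ell_q\}$, where
\[
\ell_q:=\int_0^{2\pi}g=1+2q(\pi-\beta)\longrightarrow1+\frac{5\pi}3\qquad\text{as }q\to1.
\]
On the unit circle put $\Psi(\vartheta)=\int_0^\vartheta(\mathbf 1_{[0,\ell_q]}-g)$. This function increases on the arc and decreases back to $0$ on the gap. For $q=1$ the gap has length $\pi/3-1<0.05$, and
\[
|\Psi'|\le\max\{1-\cos(\pi/6),\ \cos(1-\pi/6)\}<0.9.
\]
These bounds persist for $q$ near $1$. The values of $\Psi$ at angular distance $d\le\pi$ therefore differ by at most
\[
\min\{0.9d,\ 0.05\}\le0.91\cdot2\sin(d/2).
\]
So $\Psi$ has a $0.91$-Lipschitz extension to the disc, and $P$ is a pattern.

If $E$ is $\delta$-close to $P$ and $0<s<1$, the test function $\min\{s,(1+s-|z|)_+\}$ gives
\begin{equation}\label{mass}
\haus(E\cap B_{1+s})\ge\haus(P\cap\overline{B_1})-\delta/s.
\end{equation}
Choose $q$, then $s$, then $\delta$, so that the right side exceeds $c(1+s)$. Theorem~\ref{teo.real} concludes the proof.
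\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.cen}]
For $0<\vartheta<2\pi$ put
\[
\kappa(\vartheta):=\frac12+\int_0^\vartheta(1-g),\qquad\alpha(\vartheta):=\min\Big\{2\pi-\beta-\vartheta,\ \frac\pi2\Big\}.
\]
On the unit disc slit along the radius $\vartheta=0$, define
\[
\Psi:=r\min\{\kappa(\vartheta),\ q\sin\alpha(\vartheta)\}.
\]
For $q$ near $1$ we have $\kappa^2+\kappa'^2<0.55^2+0.14^2<q^2$, so $|\nabla\Psi|\le q$. The function $\kappa$ is nondecreasing and $\sin\alpha$ is nonincreasing. The minimum equals $\kappa$ up to an angle $\vartheta_q$, and $q\sin\alpha$ afterwards. For $q=1$ we have $\kappa=\pi/6$ on $[\pi/6,11\pi/6]$. Hence
\[
1+\vartheta_q\longrightarrow1+\frac{11\pi}6-\arcsin\frac\pi6=6.208\ldots\qquad\text{as }q\to1.
\]

On the two sides of the slit $\Psi=\pm r/2$, so the divergence of $X$ has density $1$ there. On the unit circle its density is $1$ for $\vartheta<\vartheta_q$, and $g-q\cos\alpha\ge0$ for $\vartheta>\vartheta_q$. Thus
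\[
P:=([0,\infty)\times\{0\})\cup\{r=1,\ 0\le\vartheta\le\vartheta_q\}
\]
is a pattern, and $\haus(P\cap\overline{B_1})>6.2$ for $q$ near $1$.

Let $E$ be $\delta$-close to $P$, with $\delta<s^2/2$. Testing with $(s-|z|)_+$ shows that $E$ contains a point $z\in B_s$. Since $B_{1+2s}(z)\supset B_{1+s}$, inequality \eqref{mass} gives $\haus(E\cap B_{1+2s}(z))>6.2(1+2s)$ for small $s$. Theorem~\ref{teo.real} concludes the proof.
\end{proof}

\end{document}
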